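# Delay Scaling of Multi-Stage Single-Queue Fork-Join Networks with Overtaking and Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-parallel engines keep the tasks of all jobs in one queue from which idle servers fetch work. Jobs then overtake each other, and the max-plus concatenation behind known end-to-end delay bounds no longer applies. We derive non-asymptotic sojourn time bounds for every job in a tandem of $h$ such stages with $k$ servers each, for task times that are iid across tasks and stages.

Consider renewal arrivals, task times with a power-law tail of index $\alpha>1$, and $\sigma=k(1-\rho)$ spare servers at utilization $\rho<1$. If $\sigma$ is not an integer and $\beta=\lceil\sigma\rceil(\alpha-1)\neq1$, the smallest delay bound with violation probability $\varepsilon\le1/2$ is $\Theta(h+(h/\varepsilon)^{1/\min\{\alpha,\beta\}})$, uniformly in $h$ and $\varepsilon$. Delays are linear in $h$ whenever $\sigma>\lfloor1/(\alpha-1)\rfloor$, even if the variance is infinite. Below this threshold, no non-preemptive scheduler that is unaware of task sizes achieves linear growth.

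For Poisson arrivals and at most $k$ tasks per job, we also bound the mean delay from both sides, uniformly in $h$, $k$, and $\rho$. This covers non-constant task times with more than two moments, and power laws with $1<\alpha<2$ at a fixed margin above the threshold. For $k$ exponential tasks per job, the mean delay is $\Theta(h\ln(2k)+h/(k(1-\rho))+1/(1-\rho))$.

## I. Introduction

In a multi-stage fork-join network, a job is divided into tasks at each stage and proceeds once all of them are finished. In the classical model every server has its own queue, so one slow task, a straggler, holds up all later jobs. Systems such as Spark instead use a single task queue. A straggler then occupies only one server, and later jobs pass it.

Fidler, Walker, and Jiang [1] analyzed both designs in max-plus system theory. For $h$ independent multi-queue stages with $k$ servers and light-tailed tasks, they obtained delay bounds in $\mathcal O(h\ln k)$, improving on [2]. For the single-queue design they treated one stage with exponential tasks, and they left the multi-stage analysis open because jobs depart out of order. The extension to smaller tasks in [3] also concerns one stage. Overtaking is an old obstacle: even in a tandem of M|M|$k$ queues, the sojourn times of a job at different stages can be dependent [4]. A second obstacle is that measured task times can have power-law tails [5], which rules out the moment generating functions used in [1], [6].

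Long tandems are well studied when they preserve order. The heavy-tailed network calculus of [7] does not assume independent nodes and gives bounds that are superlinear in $h$. Tandems of independent single servers are last-passage percolation models. They grow linearly under slightly more than a second moment [8], [9] and superlinearly for tail index $\alpha<2$ [10]. The exact criterion was found recently [11]. Related thresholds for fork-join networks with blocking appear in [12]. The monotone-separable framework [13] includes multi-server queues, but it concerns the time to empty a network of fixed size.

Closest to this work, besides [1], are results on a single GI|GI|$k$ queue. Scheller-Wolf and Vesilo [14] and Foss and Korshunov [15] showed that the number of spare servers governs the moments and the tail of the waiting time. The exponent $\lceil\sigma\rceil(\alpha-1)$ for one queue is theirs. Bounds for one queue that are uniform in $k$ and $\rho$ are due to Li and Goldberg [16] and Hong [17].

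We answer the multi-stage question of [1] for task times that are iid across tasks and stages.

- Th. 1 bounds the end-to-end sojourn time of each job in terms of one isolated stage with periodic input. The arrival process only has to be independent of the task times.
- Th. 2 gives the order of the best possible delay bound in $h$ and $\varepsilon$ for power-law tasks and renewal arrivals. At integer $\sigma$ and at $\beta=1$ our upper and lower bounds can differ.
- Cor. 1 shows that depth costs $\lfloor1/(\alpha-1)\rfloor$ servers per stage, whatever the size of the stage. With more spare capacity, delays are linear in $h$. With less, they are superlinear under every non-preemptive scheduler that does not know task sizes. Without overtaking and with $\alpha\le2$, no amount of spare capacity suffices.
- Th. 3 bounds the mean delay from both sides, uniformly in $h$, $k$, and $\rho$, for Poisson arrivals and at most $k$ tasks per job. It assumes non-constant task times with more than two moments, or a power law with $\alpha<2$ and a margin above the threshold. The bounds match if the tail is at least exponential.

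The paper is organized as follows. Sec. II characterizes a single stage, and Sec. III concatenates stages. Sec. IV studies the scaling with $h$, and Sec. V the joint scaling with $h$, $k$, and $\rho$. Sec. VI concludes. The longer proofs are in the appendix.

## II. Single-Queue Fork-Join Stages

### A. Notation and Queueing Model

Jobs $n\ge1$ arrive at an empty network at times $0\le A(1)\le A(2)\le\dots$, where $A(n)\to\infty$. We write $A(m,n)=A(n)-A(m)$. At each stage $j\in[1,h]$ a job is forked into $l$ tasks. These join one first-in first-out queue that is served by $k$ non-idling servers, and the job moves on as soon as all of them are finished. The cases $l=k$ and $l=1$ are the two single-queue systems of [1]. Job $n$ leaves the network at $D(n)$, and its sojourn time is $T(n)=D(n)-A(n)$.

Throughout, all task times are iid copies of $Q>0$ with $\mathsf E[Q]=1$, and they are independent of the arrivals. We let $b=\mathsf E[\max_{i\in[1,l]}Q_i]\ge1$. Given an arrival rate $\lambda>0$, the utilization is $\rho=\lambda l/k<1$ and the spare capacity is $\sigma=k(1-\rho)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

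The *rank* of a job at a stage is its position in the order of arrival there, with ties resolved by the previous rank. At stage $j$, the job of rank $m$ arrives at $A^j(m)$ and its last task starts at $V^j(m)$. Job $n$ has rank $n^j$. Superscript $h+1$ refers to the exit, so that $n^1=n$ and $D(n)=A^{h+1}(n^{h+1})$. Ranks at a stage are determined upstream. Hence the task times remain iid if we index them by rank, which we do.

Number the tasks of a stage in queue order. Task $\nu$, with arrival time $A_\nu$, starts at

$$V_\nu=\max\bigl\{A_\nu,\ k\text{th largest of }V_{\nu'}+Q_{\nu'},\ \nu'<\nu\bigr\},\tag{1}$$

where the second term is absent for $\nu\le k$. This is the recursion of [19]. It is monotone in the arrival times and commutes with time shifts.

### B. Latency of a Stage

Waiting for all earlier jobs to finish would forfeit the benefit of overtaking. The following definition therefore lets $\kappa$ jobs fall behind.

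**Definition 1 (Latency).** Fix $a>0$ and an integer $\kappa\ge0$. The reference system of stage $j$ has the same task times as stage $j$, but its $m$th job arrives at time $ma$. The latency $\Lambda^j(m)$ is the smallest $x\ge0$ such that, in the reference system at time $ma+x$, all tasks of the first $m$ jobs have started and at most $\kappa$ of these jobs are unfinished. We set $\Lambda^j(m)=0$ for $m\le0$.

The process $\Lambda^j$ depends only on the task times of stage $j$, so $\Lambda^1,\dots,\Lambda^h$ are independent.

**Lemma 1 (Single-queue stage).** *Let*

$$U^j(m)=\max_{\mu\in[1,m]}\{A^j(\mu)+(m-\mu)a\}+\Lambda^j(m).\tag{2}$$

*Then $V^j(m)\le U^j(m)$ for $m\ge1$, and $A^{j+1}(m-\kappa)\le U^j(m)$ for $m>\kappa$.*

*Proof.* Let $y=\max_{\mu\le m}\{A^j(\mu)-\mu a\}$. By (1), each task of the first $m$ jobs starts and ends at most $y$ later than in the reference system. At time $y+ma+\Lambda^j(m)=U^j(m)$, all these tasks have therefore started and at least $m-\kappa$ jobs have left. ∎

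**Definition 2 (Bounded latency).** A non-negative process $\Lambda(m)$ is $(\delta,x_0,\beta)$-bounded if, for all $x\ge x_0$ and all intervals $I$ of length $x/\delta$,

$$\mathsf P[\Lambda(m)>x\text{ for some }m\in I]\le(x_0/x)^\beta.$$

We verify this property for two classes of task times, each with parameters $p$ and $H$.

- **(F)** $\mathsf E[Q^p]<\infty$ for some $p>2$. Let $H=1/2$.
- **(P)** $\mathsf P[Q>x]\le Cx^{-\alpha}$ for some $\alpha>1$. Choose $p\ge2$ with $p>2(\alpha-1)$, and let $H=1-(\alpha-1)/p$.

In both cases $1/2\le H<1$ and $Hp>1$. Given $\sigma\in(0,k)$ and an integer $s\ge1$ with $s-1<\sigma$, define

$$g=\frac{\sigma-s+1}{3},\qquad a=\frac{l}{k-\sigma+2g},\qquad\bar a=\frac{l}{k-\sigma+g},\qquad\delta=\bar a-a.\tag{3}$$

Since $k-\sigma+g\ge(k-s+1)/3\ge k/(3s)$, we have

$$a<\bar a\le3sl/k,\qquad\delta\ge ag/k.\tag{4}$$

**Lemma 2 (Latency bound).** *Assume (F) or (P), take the parameters (3), and let*

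$$\omega=\frac gk\Bigl(\frac{k}{g^2}\Bigr)^{1/(2-2H)},\qquad\Delta=b+\omega+\frac lk\ln(2k).$$

*There is a $\kappa$ with $\bar a\kappa\le C\Delta$ for which the latency is $(\delta,C\Delta,\beta)$-bounded, where $\beta=sp(1-H)$. The constant depends only on the law of $Q$, on $p$, and on $s$.*

The proof is in the appendix. Under (P), the exponent is $\beta=s(\alpha-1)$.

## III. Multi-Stage Networks with Overtaking

### A. The Path of a Job

Lem. 1 is a statement about ranks. To follow job $n$, we first bound how far its rank can move. Let $L^j$ be its longest task time at stage $j$. Let $M^j$ be the largest $m\ge0$ such that the tasks of the ranks $n^j+1,\dots,n^j+m$ at stage $j$ satisfy $\sum\min\{Q,1\}\le k(L^j+1)$.

**Lemma 3 (Overtaking).** *It holds that $n^j-k<n^{j+1}\le n^j+M^j$. The pairs $(L^j,M^j)$ are iid, and $l\,\mathsf E[M^j]\le3kb/\mathsf E[\min\{Q,1\}]$.*

*Proof.* At $V=V^j(n^j)$, at most $k-1$ jobs of smaller rank are unfinished. This gives the lower bound.

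Job $n$ leaves by $V+L^j$. If rank $n^j+m$ overtakes it, all tasks of the ranks $n^j+1,\dots,n^j+m$ start in $[V,V+L^j]$. The first $\min\{Q,1\}$ time units of each of them are served in $[V,V+L^j+1]$. Hence $m\le M^j$, and at most $M^j$ jobs overtake.

The pair $(L^j,M^j)$ is a fixed function of the task times of stage $j$ from rank $n^j$ on, and $n^j$ is determined upstream. So the pairs are iid. Wald's identity gives $l\,\mathsf E[M^j]\,\mathsf E[\min\{Q,1\}]\le k(b+1)+1\le3kb$. ∎

For any $0<a<\bar a$, with $\delta=\bar a-a$, define

$$\begin{aligned}B(n)&=\max_{m\in[1,n]}\{(n-m)\bar a-A(m,n)\},\\G(N)&=\max_{\nu^1\le\dots\le\nu^h\le N}\Bigl\{\sum_{j=1}^h\Lambda^j(\nu^j-j\kappa)-\delta(N-\nu^1)\Bigr\}.\end{aligned}\tag{5}$$

Here $B(n)$ is the waiting time of job $n$ at a single server with constant service time $\bar a$. The term $G(N)$ does not involve the arrivals. The slack $\delta$ plays the role of the rate correction of [20].

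**Lemma 4 (Path of a job).** *For every integer $N\ge n^h+h\kappa$,*

$$T(n)\le B(n)+(N-n)\bar a+\sum_{j=1}^hL^j+G(N).$$

*Proof.* Job $n$ leaves stage $j$ by $V^j(n^j)+L^j\le U^j(n^j)+L^j$. We claim that for $\mu\in[1,n^{j+1}]$,

$$A^{j+1}(\mu)\le U^j(\min\{\mu+\kappa,n^j\})+L^j.\tag{6}$$

If $\mu+\kappa\le n^j$, this follows from Lem. 1. Otherwise it follows because the $\mu$th departure is no later than that of job $n$.

Start with $m^h=n^h$. Given $m^j\le n^j$, let $\mu^j\le m^j$ attain the maximum in $U^j(m^j)$, and put $m^{j-1}=\min\{\mu^j+\kappa,n^{j-1}\}$. Inserting (2) and (6) alternately yields

$$D(n)\le A(\mu^1)+\sum_{j=1}^h\bigl((m^j-\mu^j)a+\Lambda^j(m^j)+L^j\bigr).$$

Since $m^{j-1}\le\mu^j+\kappa$, we have $\sum_j(m^j-\mu^j)\le N-\mu^1$. For the same reason, $\nu^j=m^j+j\kappa$ is non-decreasing, with $\mu^1\le\nu^1$ and $\nu^h\le N$. Hence $\sum_j\Lambda^j(m^j)\le G(N)+\delta(N-\mu^1)$. Altogether,

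$$D(n)\le A(\mu^1)+(N-\mu^1)\bar a+\sum_jL^j+G(N).$$

The claim follows because $\mu^1\le n$. ∎

Later jobs can delay job $n$, but their arrival times do not appear in the bound.

### B. Statistical End-to-End Bounds

Let $\psi(h)=h$ for $\beta>1$, $\psi(h)=h\ln^2(2h)$ for $\beta=1$, and $\psi(h)=h^{1/\beta}$ for $0<\beta<1$.

**Lemma 5 (Concatenation).** *Let $\Lambda^1,\dots,\Lambda^h$ be any independent $(\delta,x_0,\beta)$-bounded processes. For all $N$ and all $\tau\ge Cx_0\psi(h)$,*

$$\mathsf P[G(N)>\tau]\le Ch(x_0/\tau)^\beta,$$

*where $C$ depends only on $\beta$.*

The proof, in the appendix, adapts the decomposition into levels that is used for greedy lattice animals [9].

**Theorem 1 (Multi-stage single-queue network).** *Let the latencies be $(\delta,x_0,\beta)$-bounded, let $\bar a=a+\delta$, and define the iid variables $Z^j=L^j+\bar a(M^j+\kappa)$. For all $n\ge1$ and $\tau\ge Cx_0\psi(h)$,*

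$$\mathsf P[T(n)>4\tau]\le\mathsf P[B(n)>\tau]+\mathsf P\Bigl[\sum_{j=1}^hZ^j>\tau\Bigr]+Ch\Bigl(\frac{x_0}{\tau}\Bigr)^\beta,\tag{7}$$

*where $C$ depends only on $\beta$.*

*Proof.* Take the deterministic index $N=n+\lfloor\tau/\bar a\rfloor$. If $\sum_jZ^j\le\tau$, then $\sum_jL^j\le\tau$, and $N\ge n^h+h\kappa$ by Lem. 3. Lem. 4 then gives $T(n)\le B(n)+2\tau+G(N)$. The union bound and Lem. 5 complete the proof. ∎

The arrivals enter (7) only through $B(n)$, so their burstiness is paid for once. For the general arrival processes of [1], the waiting time bound of [1, Th. 1] applies to $B(n)$.

## IV. Scaling with the Number of Stages

In this section the inter-arrival times are iid with mean $1/\lambda$, and for some $\alpha>1$

$$cx^{-\alpha}\le\mathsf P[Q>x]\le Cx^{-\alpha},\qquad x\ge1.\tag{8}$$

Constants may depend on $k$, $l$, and the two distributions, but not on $h$, $n$, or $\varepsilon$.

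We begin with a lower bound that is not tied to first-in first-out service. A scheduler is *oblivious* if it runs each task once, without interruption, on a server of its stage, and learns task times only by running the tasks. It may idle, reorder tasks, and use the state of all stages. A network is *order-preserving* if every stage releases jobs in their order of arrival. Examples are the multi-queue fork-join network and networks with resequencing after each stage.

**Lemma 6 (Simultaneous stragglers).** *Consider an oblivious scheduler, and let $\beta=(\lfloor\sigma\rfloor+1)(\alpha-1)$. There are $\hat a>1/\lambda$ and $d_0$ such that, for all integers $d_1\ge d_0$ and $n>hd_1$,*

$$A^{h+1}(n)\ge A(n-\Sigma)+\hat a\Sigma,\qquad\Sigma=\sum_{j=1}^hd^j.\tag{9}$$

*The $d^j\in[0,d_1]$ are iid integers, independent of the arrivals, with $\mathsf P[d^j\ge d]\ge cd^{-\beta}$ for integers $d\in[d_0,d_1]$. For an order-preserving network with any number of servers, the same holds with $\beta=\alpha-1$.*

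*Proof.* Under an oblivious scheduler, we may let each stage draw its task times from its own iid sequence, in the order in which tasks start. Divide this sequence into blocks of $l$ tasks. No task of block $m$ starts before $A^j(m)$, and all tasks of block $m$ have started by $A^{j+1}(m)$.

Let $s=\lfloor\sigma\rfloor+1$. Since $k-s<\lambda l$, we can choose $\hat a>1/\lambda$, $\eta\in(0,1)$, and $y>0$ with

$$(1-\eta)\,l\,\mathsf E[\min\{Q,y\}]>(k-s)\hat a.$$

Let $E^j(n,d)$ be the event that, at stage $j$:

1. the blocks $n-d,\dots,n-d+\lfloor\eta d\rfloor$ contain $s$ tasks longer than $\hat ad$, and
2. the tasks of the subsequent blocks up to $n$ satisfy $\sum\min\{Q,y\}>(k-s)\hat ad+ky$.

The two parts are independent. For large $d$, the first has probability at least $c(d\cdot d^{-\alpha})^s$, and the probability of the second tends to one. So $\mathsf P[E^j(n,d)]\ge cd^{-\beta}$ for $d\ge d_0$.

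On this event, $A^{j+1}(n)\ge A^j(n-d)+\hat ad$. Otherwise all tasks of the blocks $n-d,\dots,n$ would start in the interval of length $\hat ad$ that begins at $A^j(n-d)$. The $s$ long tasks outlast this interval, so the tasks of the subsequent blocks receive at most $(k-s)\hat ad$ service in it. At most $k$ of them are unfinished at its end, which contradicts part 2.

For $j=h,\dots,1$, let $d^j$ be the largest $d\in[d_0,d_1]$ for which $E^j(n-\sum_{i>j}d^i,d)$ occurs, and $d^j=0$ if there is none. The $d^j$ are iid because the stages have independent iid sequences. Chaining the inequalities, with $A^{j+1}\ge A^j$ where $d^j=0$, gives (9).

For an order-preserving network, take any $\hat a>1/\lambda$. Use instead the event that one of the jobs $n-d,\dots,n$ has a task longer than $\hat ad$ at stage $j$. It implies the same inequality and has probability at least $cd^{1-\alpha}$. ∎

The best delay bound that holds for all jobs is

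$$\tau_h(\varepsilon)=\inf\{\tau:\mathsf P[T(n)>\tau]\le\varepsilon\text{ for all }n\ge1\}.$$

**Theorem 2 (Growth of delays).** *Consider the single-queue network with iid inter-arrival times and task times (8). Let $\sigma$ not be an integer, and let $\beta=\lceil\sigma\rceil(\alpha-1)$. For all $h\ge1$ and $\varepsilon\in(0,1/2]$,*

$$\tau_h(\varepsilon)=\Theta\Bigl(h+(h/\varepsilon)^{1/\min\{\alpha,\beta\}}\Bigr)\qquad\text{if }\beta\ne1,$$

$$c\bigl(h\ln(2h)+h/\varepsilon\bigr)\le\tau_h(\varepsilon)\le C\bigl(h\ln^2(2h)+h/\varepsilon\bigr)\qquad\text{if }\beta=1.$$

*If $\sigma$ is an integer, the upper bounds hold with $\beta=\sigma(\alpha-1)$ and the lower bounds with $\beta=(\sigma+1)(\alpha-1)$.*

*Proof. Upper bounds.* Apply Lem. 2 under (P) with $s=\lceil\sigma\rceil$, and then Th. 1. As $\bar a<1/\lambda$, there is a $\theta>0$ with $\mathsf E[e^{\theta(\bar a-A(1,2))}]\le1$. Kingman's bound [22] gives $\mathsf P[B(n)>\tau]\le e^{-\theta\tau}$. By Hoeffding's inequality,

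$$\mathsf P[M^j\ge m]\le\mathsf P\bigl[k(L^j+1)\ge ml\,\mathsf E[\min\{Q,1\}]/2\bigr]+e^{-cm}.$$

Hence $\mathsf P[Z^j>x]\le Cx^{-\alpha}$. Lem. 5, applied to the constant processes $Z^j$, gives $\mathsf P[\sum_jZ^j>\tau]\le Ch\tau^{-\alpha}$ for $\tau\ge Ch$. So (7) is at most $Ch\tau^{-\min\{\alpha,\beta\}}$ for $\tau\ge C\psi(h)$, which proves the upper bounds.

*Lower bounds.* From $T(n)\ge\sum_jL^j$ we have $\tau_h(\varepsilon)\ge ch$. Further, $\mathsf P[T(n)>\tau]\ge1-\exp(-ch\tau^{-\alpha})$ for $\tau\ge1$, which yields the term $(h/\varepsilon)^{1/\alpha}$.

By Lem. 3, $D(n)\ge A^{h+1}(n-hk)$. By Lem. 6, for $n>h(k+d_1)$,

$$A^{h+1}(n-hk)-A(n)\ge\hat a\Sigma-A(n-hk-\Sigma,n).$$

Recall that $\hat a>1/\lambda$ and that $\Sigma$ is independent of the arrivals. By the law of large numbers, there is a $C_0\ge d_0$ such that

$$\mathsf P[A^{h+1}(n-hk)-A(n)>cd]\ge\tfrac34\,\mathsf P[\Sigma\ge d]\qquad\text{for }d\ge C_0h.\tag{10}$$

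With $d_1=d$ we have $\mathsf P[\Sigma\ge d]\ge1-\exp(-c'hd^{-\beta})$. Take $d=\lfloor(c'h/(4\varepsilon))^{1/\beta}\rfloor$. If $d\ge C_0h$, then (10) is at least $\frac34(1-e^{-4\varepsilon})>\varepsilon$, so $\tau_h(\varepsilon)\ge cd$. Otherwise $(h/\varepsilon)^{1/\beta}\le Ch$, and the linear bound suffices.

Finally, let $\beta\le1$ and $d_1=h$ with $h$ large. Then $\mathsf E[\Sigma]\ge ch\ln h$ and $\operatorname{Var}[\Sigma]\le h\,\mathsf E[\Sigma]$. By Chebyshev's inequality, $\mathsf P[\Sigma\ge\mathsf E[\Sigma]/2]\to1$. So (10) exceeds $1/2$ for $d=\mathsf E[\Sigma]/2$. This gives the term $h\ln(2h)$ for large $h$, and the linear bound covers the remaining $h$. ∎

**Corollary 1 (Spare servers needed for linear growth).** *Assume iid inter-arrival times and (8), fix $\varepsilon\in(0,1/2]$, and let $r=\lfloor1/(\alpha-1)\rfloor$.*

*i) If $\sigma>r$, the single-queue network has $\tau_h(\varepsilon)=\Theta(h)$.*

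*ii) If $\sigma<r$, then under every oblivious scheduler $\mathsf P[A^{h+1}(n)-A(n)>ch\ln h]>1/2$ for all large $h$ and all $n>h(k+h)$.*

*iii) An order-preserving network has $\tau_h(\varepsilon)\ge ch^{1/(\alpha-1)}$ if $\alpha<2$, and $\tau_h(\varepsilon)\ge ch\ln h$ if $\alpha=2$, at every positive utilization.*

*Proof.* In i), $\lceil\sigma\rceil(\alpha-1)>1$. In ii), $(\lfloor\sigma\rfloor+1)(\alpha-1)\le1$, and the derivation and evaluation of (10) use only Lem. 6. Part iii) follows in the same way from the last statement of Lem. 6. ∎

The sum of the first $N$ departure times is at most $\sum_{n\le N}D(n)$. Part ii) therefore also bounds the average sojourn time from below.

*Pareto tasks:* Let $\alpha=1.3$ and $k=l=100$, so that $r=3$. For fixed $\varepsilon$, delays grow as follows.

| Utilization | Single-queue network | Multi-queue network |
|---|---|---|
| $0<\rho<0.97$ | $\Theta(h)$ | $\Omega(h^{10/3})$ |
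| $0.97<\rho<0.98$ | $\Theta(h^{10/9})$ | $\Omega(h^{10/3})$ |
| $0.98<\rho<0.99$ | $\Theta(h^{5/3})$ | $\Omega(h^{10/3})$ |
| $0.99<\rho<1$ | $\Theta(h^{10/3})$ | $\Omega(h^{10/3})$ |

## V. Scaling with Servers and Utilization

The constants of Lem. 2 and Th. 1 do not depend on $k$, $l$, or $\rho$. We can therefore let all parameters vary together.

**Theorem 3 (Mean sojourn time).** *Consider the single-queue network with Poisson arrivals and $l\le k$, in one of two cases.*

*a) $Q$ is not constant and satisfies (F). Let $w=1/(k(1-\rho))$.*

*b) $Q$ satisfies (8) with $1<\alpha<2$, and $\sigma\ge\lfloor1/(\alpha-1)\rfloor+\eta$ for some $\eta>0$. Let $w=(1-\rho)\bigl(k(1-\rho)^2\bigr)^{-1/(\alpha-1)}$.*

*Then*

$$\sup_{n\ge1}\mathsf E[T(n)]\le C\Bigl(h\bigl(b+w+\ln(2l)\bigr)+\frac l\sigma\Bigr),\tag{11}$$

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathsf E[T(n)]\ge c\Bigl(h(b+w)+\frac l\sigma\Bigr).\tag{12}$$

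*The constants depend only on the law of $Q$ and, in case b), on $\eta$.*

The two bounds match whenever $\ln(2l)\le Cb$. This holds for $l=1$, and for all $l$ if $\mathsf P[Q>x]\ge ce^{-Cx}$. In particular it holds in case b).

*Proof.* In case a), use Lem. 2 with $s=1$. In case b), use it with $p=2$ and $s=\lfloor1/(\alpha-1)\rfloor+1$. In both cases $\beta>1$ and $c\sigma\le g\le\sigma$, so that $\omega\le Cw$. Since $\ln(2k)/k$ is non-increasing on the positive integers, $\Delta\le C(b+w+\ln(2l))$.

By Lem. 2, Lem. 3, and (4), $\mathsf E[Z^j]\le C\Delta$. The mean of $B(n)$ is at most the stationary mean waiting time of the M|D|1 queue, which is $\lambda\bar a^2/(2(1-\lambda\bar a))\le l/(2g)$. Integrating (7) over $\tau$ gives $\mathsf E[T(n)]\le C(h\Delta+l/g)$, and (11) follows. The lower bound is proved in the appendix. ∎

*M|M tasks:* For $l=k$ exponential tasks, $b$ is the $k$th harmonic number, and the mean sojourn time is

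$$\Theta\Bigl(h\ln(2k)+\frac{h}{k(1-\rho)}+\frac1{1-\rho}\Bigr).$$

The three terms are due to synchronization, to queueing at the stages, and to the burstiness of the arrivals. In the multi-queue bound of [1, Th. 2], the term $h\ln k$ is multiplied by at least $1/(1-\rho)$. With a single queue, the costs of synchronization and utilization add.

*Pareto tasks:* For $l=k$ and (8), $b=\Theta(k^{1/\alpha})$. If $1<\alpha<2$, then at any fixed $\rho<1$ and for large $k$ the mean sojourn time is $\Theta(hk^{1/\alpha})$. This is the order of the time that a job needs in an empty network.

## VI. Conclusions

We derived end-to-end bounds for single-queue fork-join networks with iid task times. The method describes each stage in terms of ranks, lets a bounded number of jobs fall behind, and then tracks the rank of one job. For power-law tasks with $\alpha\le2$, overtaking can change the order of growth of the delay. Order-preserving networks are superlinear at every load, whereas single-queue networks are linear when more than $\lfloor1/(\alpha-1)\rfloor$ servers per stage are spare. No oblivious scheduler has a lower threshold.

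The constants are not optimized. The exact order at integer $\sigma$ is not determined in general, and a factor $\ln h$ remains at $\beta=1$. Task times that are correlated across stages are not covered.

## Appendix: Proofs

We use Rosenthal's inequality [23, Th. 2.12]: for martingale differences $\xi_i$ and $p\ge2$,

$$\mathsf E\Bigl|\sum_i\xi_i\Bigr|^p\le C_p\Bigl(\mathsf E\Bigl[\Bigl(\sum_i\mathsf E[\xi_i^2\mid\mathcal F_{i-1}]\Bigr)^{p/2}\Bigr]+\sum_i\mathsf E|\xi_i|^p\Bigr).$$

### Proof of Lem. 2

As in [18], [16], we compare with a system whose servers are always occupied. Take $k$ independent stationary renewal processes with gaps distributed as $Q$. Let $N_i(u,v)$ count the epochs of process $i$ in $(u,v]$, and let $X_i(u,v)=v-u-N_i(u,v)$. Then $X_i$ is additive, has mean zero, and is at most $v-u$. The time $R_t$ from $t$ to the next epoch has the tail $\phi(y)=\mathsf P[R_t>y]=\mathsf E[(Q-y)^+]$.

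*One server.* We show that

$$\mathsf E|X_1(0,t)|^p\le Ct^{Hp},\qquad t\ge1.\tag{13}$$

Let $N=N_1(0,t)$, and let $Q_1,Q_2,\dots$ be the gaps after the first positive epoch. Put $Q_i'=\min\{Q_i,t\}$ and $S=\sum_{i\le N}Q_i'$. Then

$$N-t=(S-t)-\sum_{i\le N}(Q_i'-\mathsf E[Q'])+N\phi(t).$$

Only the last gap in $S$ can be truncated, so $|S-t|\le\min\{R_0,t\}+\min\{R_t,t\}$. Given $R_0$, the count $N$ is a stopping time for the gaps, and $\mathsf E[N^p]\le Ct^p$. Moreover,

$$(t\phi(t))^p\le\mathsf E[\min\{R_0,t\}^p]\le t\,\mathsf E[Q\,Q'^{\,p-1}].$$

Rosenthal's inequality for the middle term now gives

$$\mathsf E|N-t|^p\le C\bigl((t\,\mathsf E[Q'^{\,2}])^{p/2}+t\,\mathsf E[Q\,Q'^{\,p-1}]\bigr).$$

Under (F), this is at most $Ct^{p/2}$. Under (P) we have $p>\alpha$, so the second term is at most $Ct^{p+1-\alpha}=Ct^{Hp}$. The first term is at most $Ct^{(3-\alpha)p/2}$ if $\alpha<2$, and at most $C(t\ln(2t))^{p/2}$ if $\alpha\ge2$. Both are at most $Ct^{Hp}$, which proves (13).

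*Pooled servers.* Fix an interval of length $t\ge1$. For a set $J$ of servers, let $\Phi(J)$ be the maximum of $\sum_{i\in J}X_i(u,v)$ over integers $u\le v$ in the interval. By (13) and Rosenthal's inequality, $\|\sum_{i\le k}X_i(u,v)\|_p\le C\sqrt k\,(v-u)^H$. Every $(u,v]$ is a disjoint union of dyadic intervals, at most two of each length. Since $Hp>1$,

$$\|\Phi([1,k])\|_p\le C\sqrt k\sum_{d\ge0:\,2^d\le t}(t2^{-d})^{1/p}\,2^{dH}\le C\sqrt k\,t^H.$$

By convexity, $\Phi([1,i])$ is a submartingale in $i$. Doob's inequality gives

$$\pi:=\mathsf P\bigl[\max_i\Phi([1,i])>y/s\bigr]\le C(\sqrt k\,t^H/y)^p.$$

Next we use the stopping argument of Hoffmann-Jørgensen [21]. Add servers to a group one at a time. As soon as $\Phi$ of the group exceeds $y/s$, close it and start a new one. By independence, $s$ groups are closed with probability at most $\pi^s$. Otherwise at most $s-1$ servers close a group, and each contributes at most $v-u$. The remaining servers form at most $s$ sets with $\Phi\le y/s$. Hence

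$$\mathsf P\Bigl[\sum_{i\le k}X_i(u,v)>(s-1)(v-u)+y\text{ for some }u\le v\Bigr]\le C\Bigl(\frac{\sqrt k\,t^H}{y}\Bigr)^{ps}.\tag{14}$$

*Comparison system.* Let job $m$ arrive at $ma$. At each of its epochs, a server takes the first waiting task, if there is one, and this task lasts until the server's next epoch. Whether a gap is used is decided before its length is drawn. The task times in order of start are therefore iid copies of $Q$.

The start times satisfy (1) with $\ge$ in place of equality. By induction, they are no earlier than those of the reference system with the same task times. It thus suffices to bound the latency of the comparison system.

Let $x\ge C\Delta$, with $C$ so large that $x\ge\max\{4(a+2),8b,\Delta\}$. Let $I$ have length $x/\delta$. By (4), the times $ma$ with $m\in I$ lie in an interval of length $t_0=kx/g\ge3$. If the latency of some $m\in I$ exceeds $x$, one of the following two events occurs.

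*Late start.* The last task of job $m$ has not started by $ma+x/2$. Let $m'\le m$ be the last job that found no task waiting on arrival. Then $(m'a,ma+x/2]$ contains fewer than $(m-m'+1)l$ epochs.

Put $u=\lceil m'a\rceil$ and $v=\lfloor ma+x/2\rfloor$, so that $v-u\ge(m-m'+1)a+x/4$. Since $k-l/a=s-1+g$ and $l/a\ge k/(3s)$,

$$\sum_{i\le k}X_i(u,v)>(s-1+g)(v-u)+\frac{kx}{12s}\ge(s-1)(v-u)+\frac{g(v-u+t_0)}{12s}.$$

For each $d\ge0$, the pairs with $2^dt_0\le v-u+t_0<2^{d+1}t_0$ lie in a fixed interval of length $2^{d+2}t_0$. By (14), a late start has probability at most

$$C\sum_{d\ge0}\Bigl(\frac{\sqrt k\,(2^dt_0)^{H-1}}{g}\Bigr)^{ps}\le C\Bigl(\frac\omega x\Bigr)^\beta.$$

*Too many stragglers.* All tasks of the first $m$ jobs have started by $ma+x/2$, but more than $\kappa$ of them are unfinished at $ma+x$. Then $\kappa+1$ servers have no epoch in a common cell $(ix/4,(i+1)x/4]$. At most $4t_0/x+2\le5k/g$ cells are possible. The probability is therefore at most

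$$\frac{5k}{g}\,z^{\kappa+1},\qquad z=\frac{ek\,\phi(x/4)}{\kappa+1}.$$

Choose $\kappa+1=\lceil C_1\Delta k/l\rceil$. Then $\bar a\kappa\le3sC_1\Delta$ and $\kappa+1\ge C_1\ln(2k)$. We need three estimates.

First, let $L$ be the maximum of $l$ task times. For $y\ge2b$ we have $1/2\ge\mathsf P[L>y]\ge1-e^{-l\mathsf P[Q>y]}$, which implies $l\,\mathsf P[Q>y]\le2\,\mathsf P[L>y]$. Integration gives $l\phi(2b)\le2b$. So $z\le1/e$ if $C_1\ge2e^2$.

Second, (F) and (P) each give $z\le Ckx^{-\gamma}$ for some $\gamma>0$.

Third, $1/g\le\Delta\le x$, because $\omega\ge1/g$ when $g<1$.

With $q=\lceil(\beta+1)/\gamma\rceil$ and $C_1$ large enough, the probability is at most

$$5kx\,(Ck)^qx^{-\beta-1}\,e^q(2k)^{-C_1}\le x^{-\beta}.$$

The two events together have probability at most $(C\Delta/x)^\beta$. ∎

### Proof of Lem. 5

By scaling, let $x_0=1$. We use

$$\Lambda\le1+\sum_{i\ge0}2^i\,\mathbf 1\{\Lambda>2^i\}$$

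and divide $\delta$ among the levels $i$ with weights $\theta_i>0$, where $\sum_i\theta_i\le1$.

*One level.* Assign the index $\nu\le N$ to block $\lfloor\theta_i\delta(N-\nu)/2^i\rfloor$. Let $\xi^j(d)$ indicate that $\Lambda^j(\nu-j\kappa)>2^i$ for some $\nu$ in block $d$. A block is covered by at most $2/\theta_i$ intervals of length $2^i/\delta$, so $\mathsf E[\xi^j(d)]\le\pi_i:=2^{1-i\beta}/\theta_i$. Define

$$K_i=\max_{d^1\ge\dots\ge d^h\ge0}\Bigl\{\sum_{j=1}^h\xi^j(d^j)-d^1\Bigr\}.$$

This is a non-negative integer, and $G(N)\le h+\sum_i2^iK_i$.

Consider all subsets $J$ of stages and all non-increasing sequences $(d^j)_{j\in J}$. Then $2^{K_i}$ is at most the sum of the terms $2^{|J|-\max_Jd^j}\prod_{j\in J}\xi^j(d^j)$, where the empty set contributes one. For fixed $J$, summing over the increments of the sequence gives $\sum2^{-\max_Jd^j}=2^{|J|}$. By independence of the stages,

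$$\mathsf E[2^{K_i}]\le(1+4\pi_i)^h\le e^{4h\pi_i}.$$

Markov's inequality for $2^{K_i}-1$ yields

$$\mathsf P[K_i\ge1]\le8h\pi_i,\qquad\mathsf P[K_i\ge y]\le8h\pi_i2^{-y/2}\quad\text{for }y\ge12h\pi_i.\tag{15}$$

*All levels.* Let $\tau\ge2h$, $i_0=\lfloor\log_2\tau\rfloor$, and $y_i=\theta_i\tau2^{-i-1}$. If $K_i<y_i$ for $i\le i_0$ and $K_i=0$ for $i>i_0$, then $G(N)\le\tau$. The condition $y_i\ge12h\pi_i$ reads

$$\theta_i^2\,\tau\ge48h\,2^{i(1-\beta)},\qquad i\le i_0.\tag{16}$$

For $\beta\ne1$, take $\gamma=\min\{1,\beta,|1-\beta|\}/2$ and $\theta_i=c\,(2^{-\gamma i}+2^{-\gamma|i-i_0|})$. For $\beta=1$, take $\gamma=1/2$ and replace $2^{-\gamma i}$ by $\mathbf 1\{i\le i_0\}/(i_0+1)$. Then (16) holds for $\tau\ge C\psi(h)$. This follows from the first summand of $\theta_i$ if $\beta\ge1$, and from the second if $\beta<1$.

In all cases $\pi_i\le C2^{-i\beta+\gamma|i-i_0|}$, and $y_i\ge c\,2^{(i_0-i)/2}$ for $i\le i_0$. Summing (15) gives

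$$\mathsf P[G(N)>\tau]\le Ch\,2^{-i_0\beta}\sum_{d\ge0}\Bigl(2^{d(\beta+\gamma)-c2^{d/2}}+2^{-d(\beta-\gamma)}\Bigr)\le Ch\tau^{-\beta}.\qquad∎$$

### Proof of the Lower Bound of Th. 3

Clearly $\mathsf E[T(n)]\ge hb\ge h$. It remains to prove the lower bounds $chw$ and $cl/\sigma$ separately. In doing so, we may assume that $w$, respectively $l/\sigma$, exceeds a large constant.

Let $W^j(m)=V^j(m)-A^j(m)$. Among the first $m$ jobs to leave stage $j$, one has rank at least $m$, so $A^{j+1}(m)\ge V^j(m)$. Therefore

$$\sum_{n\le N}T(n)\ge\sum_{m\le N}\bigl(A^{h+1}(m)-A(m)\bigr)\ge\sum_{j=1}^h\sum_{m\le N}W^j(m).\tag{17}$$

*Comparison with infinitely many servers.* Fix a stage $j$, its first $N$ jobs, and $t>0$. Feed the same tasks, at the same arrival times, to infinitely many servers. Let $J(u)$ be the work that these servers perform in $(u-t,u]$. Let $Y(u)\ge0$ be the amount by which their completed work at time $u$ exceeds that of the stage. Then $Y(u)\ge Y(u)-Y(u-t)\ge J(u)-kt$.

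A task contributes the product of its length and its waiting time to $\int Y(u)\,du$, and these two factors are independent. With $u_N=N/\lambda+N^{2/3}$, it follows that

$$l\sum_{m\le N}\mathsf E[W^j(m)]\ge\int_0^{u_N}\mathsf E[(J(u)-kt)^+]\,du=\frac12\int_0^{u_N}\bigl(\mathsf E|J(u)-kt|+\mathsf E[J(u)]-kt\bigr)\,du.$$

Let $N\to\infty$ with all other parameters fixed. By (11) and (17), $\sum_{m\le N}\mathsf E[A^j(m)-A(m)]=\mathcal O(N)$. Hence, in expectation, all but $o(N)$ of the $N$ jobs reach the stage by $u_N-N^{2/3}/3$. So $\int_0^{u_N}\mathsf E[J(u)]\,du\ge tlN(1-o(1))$, while $kt\,u_N\sim tlN/\rho$. Consequently, if

$$\int_0^{u_N}\mathsf E|J(u)-kt|\,du\ge c\,\chi\,tlN(1-o(1))\tag{18}$$

holds with $\chi=C_2(1-\rho)$ for a large constant $C_2\ge1$, and if $\rho\ge1/2$, then

$$\liminf_{N\to\infty}\frac1N\sum_{m\le N}\mathsf E[W^j(m)]\ge\frac t2\Bigl(c\chi-\frac{1-\rho}{\rho}\Bigr)\ge t(1-\rho).\tag{19}$$

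*Variability of the tasks.* Let $\zeta=1$ in case a) and $\zeta=\alpha-1$ in case b). We show (18) at every stage with $\chi=(kt^\zeta)^{-1/2}$, provided that $t$ exceeds a constant and, in case b), that $t^\zeta\le k$.

Condition on the input of the stage. Let $n_u$ be the number of tasks that arrive in $(u-t,u-t/2]$. They contribute independent terms $\xi=\min\{Q,d\}$ with $d\ge t/2$ to $J(u)$, and $\mathsf E[\xi]\ge1/2$ for large $t$. If $n_u\ge4kt$, then $\mathsf E|J(u)-kt|\ge n_u/4$.

Otherwise, let $\xi'$ be independent copies, and suppose that $\mathsf P[|\xi-\xi'|\ge y]\ge q$ for each term. Let $K$ be binomial with parameters $n_u$ and $q$. Symmetrization and the inequalities of Khintchine and Hölder give

$$\mathsf E|J(u)-kt|\ge\frac12\,\mathsf E\Bigl|\sum(\xi-\xi')\Bigr|\ge cy\,\mathsf E[\sqrt K]\ge cy\,\frac{\mathsf E[K]^{3/2}}{\mathsf E[K^2]^{1/2}}\ge\frac{cyq\,n_u}{\sqrt{1+4ktq}}.$$

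In case a), $y$ and $q$ can be taken as constants because $Q$ is not constant. In case b), take $y=t/4$ and $q=ct^{-\alpha}$. In all cases the result is at least $c\chi n_u$. Since $\int_0^{u_N}\mathsf E[n_u]\,du\ge\frac12tlN(1-o(1))$, (18) follows.

Now $\chi=C_2(1-\rho)$ means $t=C_2^{-2/\zeta}w/(1-\rho)$. If $w$ is large, then $t$ is large, and $\rho\ge1/2$ because $w\le(1-\rho)^{1-2/\zeta}$. In case b), $k/t^\zeta=C_2^2\sigma^2\ge1$ as required. So (19) is at least $cw$ at every stage, and (17) gives the bound $chw$.

*Variability of the arrivals.* At stage 1, we show (18) with $\chi=(\lambda t)^{-1/2}$, provided that $t$ is large and $\lambda t\ge8$.

For $t\le u\le N/\lambda-N^{2/3}$, including the jobs beyond $N$ changes $\mathsf E|J(u)-kt|$ by $o(1)$, uniformly in $u$. Given the arrivals, the mean of $J(u)$ is then $lF$, where $F=\sum_nf(A(n))$ and $f(x)$ is the expected work done in $(u-t,u]$ on a task that arrives at $x$. We have $0\le f\le1$, and $f\ge1/2$ on $(u-t,u-t/2]$.

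The Poisson sum $F$ has variance $v=\lambda\int f^2\ge\lambda t/8\ge1$. Its fourth central moment is $\lambda\int f^4+3v^2\le4v^2$. By the inequalities of Jensen and Hölder,

$$\mathsf E|J(u)-kt|\ge\frac l2\,\mathsf E|F-\mathsf E[F]|-o(1)\ge\frac{l\sqrt v}{4}-o(1),$$

which gives (18).

Here $\chi=C_2(1-\rho)$ means $\lambda t=(C_2(1-\rho))^{-2}$, so that $t(1-\rho)\ge C_2^{-2}\,l/\sigma$. If $l/\sigma$ is large, then $1-\rho\le\sigma/l$ is small, and both $t$ and $\lambda t$ are large. So (19) and (17) give the bound $cl/\sigma$. ∎
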